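# A MINIMAX THEOREM FOR NONCONVEX CONES, WITH SHARP BOUNDS ON THE NUMBER OF DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Boyd proved, under a positivity assumption, that $x^Ta/\sqrt{x^TBx}$ has a saddle point when the design $x$ ranges over a closed convex cone and the model $(a,B)$, with $B$ positive definite, ranges over a compact convex set. We extend their theorem to every closed cone in $\mathbb R^n$, $n\ge2$, and every convex set of models with positive min-max value, by allowing the maximizer to share time among several designs. The min-max value can always be guaranteed with $n(n+1)/2-1$ designs, and this number is best possible. For a union of $r$ convex cones, $r$ designs suffice; the case $r=1$ contains the theorem of Kim and Boyd. With $k>n$ designs one can guarantee the fraction $\big((\sqrt k-\sqrt n)/(\sqrt k+\sqrt n)\big)^{1/2}$ of the value, whereas no uniform positive fraction is possible for $k<n$. The best uniform fraction is $1-(1+o(1))\sqrt{n/k}$ when $n\ll k\ll n^2/\log^3n$. We give applications to sparse discriminant analysis, matched filtering with a codebook, and portfolio selection with cardinality constraints.

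**Key words.** minimax theorem, robust optimization, nonconvex cone, $k$-adaptability, spectral sparsification

**AMS subject classifications.** 90C47, 90C26, 90C32, 52A35

## 1. Introduction

We study the ratio
$$f(x,a,B)=\frac{x^Ta}{\sqrt{x^TBx}},\tag{1}$$
in which $x\in\mathcal X$ is a *design* and $(a,B)\in\mathcal U$ is a *model*. The following assumptions are in force throughout:

- $n\ge2$, and $\mathcal X\subseteq\mathbb R^n\setminus\{0\}$ is a nonempty cone such that $\mathcal K=\mathcal X\cup\{0\}$ is closed;
- $\mathcal U$ is a nonempty convex subset of $\mathbb R^n\times\mathbb S^n_{++}$, where $\mathbb S^n_{++}$ is the set of symmetric positive definite matrices.

We call a cone closed, or convex, if it has that property once the origin is added. We do not assume that $\mathcal X$ is convex or that $\mathcal U$ is compact.

**The game and related problems.** One player chooses a design to make $f$ large, and the other chooses a model to make it small. The max-min and min-max values are
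$$v_1=\sup_{x\in\mathcal X}\inf_{(a,B)\in\mathcal U}f(x,a,B),\qquad \gamma=\inf_{(a,B)\in\mathcal U}\sup_{x\in\mathcal X}f(x,a,B).\tag{2}$$
A model that attains $\gamma$ is *least favorable*. Kim and Boyd [10, Theorem 1] proved that the game has a saddle point if $\mathcal X$ is convex, $\mathcal U$ is compact, and
$$\text{some }\bar x\in\mathcal X\text{ satisfies }\bar x^Ta>0\text{ for all }(a,B)\in\mathcal U.\tag{3}$$
For compact $\mathcal U$, condition (3) implies $0<v_1\le\gamma$.

Sparsity, quantization, and minimum position sizes all lead to nonconvex cones, and we will see that the conclusion of [10] fails for every such cone. We therefore let the maximizer prepare several designs and ask how many are needed. Define
$$v_k=\sup_{x_1,\dots,x_k\in\mathcal X}\ \inf_{(a,B)\in\mathcal U}\ \max_{1\le i\le k}f(x_i,a,B),\tag{4}$$
so that $v_1\le v_2\le\dots\le\gamma$. The supremum is attained, because the designs can be normalized and the inner expression is upper semicontinuous.

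In (4), a design is picked from the list after the model is revealed. Our positive results do not need this information. A *mixture* $\xi$ consists of finitely many designs $x_i\in\mathcal X$ and weights $p_i>0$ with sum one. We set
$$f(\xi,a,B)=\frac{\sum_ip_ix_i^Ta}{\big(\sum_ip_ix_i^TBx_i\big)^{1/2}}.\tag{5}$$
This measures the performance of using $x_i$ for a fraction $p_i$ of the time; see section 2. For a single design it reduces to (1). By concavity of the square root,
$$f(\xi,a,B)\le\max\Big\{0,\ \max_if(x_i,a,B)\Big\}.\tag{6}$$
Thus a positive guarantee for a mixture of $k$ designs is also a lower bound on $v_k$.

**Minimax properties.** We begin with the observation that the min-max problem remains convex. Let
$$Q(x,a,B)=2x^Ta-x^TBx.$$

**Proposition 1.** *Suppose that $\gamma>0$. For every $(a,B)\in\mathcal U$,*
$$\Big(\sup_{x\in\mathcal X}f(x,a,B)\Big)^2=\max_{x\in\mathcal K}Q(x,a,B),\tag{7}$$
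*which is a convex function of $(a,B)$. If $\mathcal X$ is the union of closed convex cones $\mathcal X_1,\dots,\mathcal X_r$, with dual cones $\mathcal X_j^*$, then the min-max problem is equivalent to the convex problem*
$$\begin{array}{ll}\text{minimize}&\max_{1\le j\le r}\,(a+\lambda_j)^TB^{-1}(a+\lambda_j)\\ \text{subject to}&(a,B)\in\mathcal U,\quad\lambda_j\in\mathcal X_j^*,\quad j=1,\dots,r,\end{array}\tag{8}$$
*whose optimal value is $\gamma^2$.*

Our main result is the following. Put
$$D_n=\frac{n(n+1)}2-1.$$

**Theorem 1.** *Let $\mathcal X$ be a closed cone and $\mathcal U$ a convex set, as above, and suppose that $\gamma>0$.*

(i) *There is a mixture $\xi^\star$ of at most $D_n$ designs such that $f(\xi^\star,a,B)\ge\gamma$ for all $(a,B)\in\mathcal U$. If $\mathcal X$ is a union of $r$ convex cones, at most $\min\{r,D_n\}$ designs are needed. For any least favorable model $(a^\star,B^\star)$,*
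$$f(\xi,a^\star,B^\star)\le f(\xi^\star,a^\star,B^\star)\le f(\xi^\star,a,B)\tag{9}$$
*for all mixtures $\xi$ and all $(a,B)\in\mathcal U$. In the setting of (8), with $\mathcal U$ compact, the designs can be chosen among the vectors $B^{\star-1}(a^\star+\lambda_j^\star)$ given by any solution of (8).*

(ii) *For every $k\ge n$ there is a mixture $\xi$ of at most $k$ designs such that, for all $(a,B)\in\mathcal U$,*
$$f(\xi,a,B)\ge\beta(n,k)\,\gamma,\qquad\text{where}\quad \beta(n,k)=\max\left\{\frac1n,\ \frac{\sqrt k-\sqrt n}{\sqrt k+\sqrt n}\right\}^{1/2}.\tag{10}$$

Taking $r=1$ in part (i) recovers [10, Theorem 1], including its formula for the optimal design. Since $\beta(n,k)\ge1-\sqrt{n/k}$, part (ii) shows that $\lceil n/\varepsilon^2\rceil$ designs guarantee $(1-\varepsilon)\gamma$, for $0<\varepsilon<1$. This number does not depend on the cone, on the size of $\mathcal U$, or on the conditioning of the matrices $B$.

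**Sharpness.** Let $\rho(n,k)$ be the infimum of $v_k/\gamma$ over all instances in dimension $n$ for which $\mathcal U$ is compact and (3) holds. These instances satisfy every hypothesis of [10] except convexity of $\mathcal X$. By Theorem 1 and (6), we have $\rho(n,k)\ge\beta(n,k)$ for $k\ge n$, and $\rho(n,k)=1$ for $k\ge D_n$.

**Theorem 2.**

(i) *If $k<n$, then $\rho(n,k)=0$. If $k\ge n$, then $\rho(n,k)\le\sqrt{(k-n+1)/(n-1)}$.*

(ii) *If $k<D_n$, then $\rho(n,k)<1$.*

(iii) *There is an absolute constant $c>0$ such that $\rho(n,k)\le1-c\sqrt{n/k}$ whenever $n\le k\le cn^2$.*

(iv) *If $n\to\infty$, $k/n\to\infty$, and $k\log^3n/n^2\to0$, then*
$$\rho(n,k)=1-(1+o(1))\sqrt{n/k}.$$

Thus exactly $n$ designs are needed for a uniform positive fraction of $\gamma$, and exactly $D_n$ for all of it. At the first threshold, $n^{-1/2}\le\rho(n,n)\le(n-1)^{-1/2}$. For all $n\ge2$ and $0<\varepsilon<1$, the least $k$ with $\rho(n,k)\ge1-\varepsilon$ is within absolute constant factors of
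$$\min\{n/\varepsilon^2,\ n^2\}.$$
Part (iv) shows that the first-order loss in (10) has the right constant.

The next result explains why several designs, and a sign condition on $\gamma$, are needed.

**Proposition 2.**

(i) *For every nonconvex closed cone $\mathcal X$ there is a compact convex $\mathcal U$ that satisfies (3) and has $v_1<\gamma$.*

(ii) *If $\gamma=0$, then $v_{n+1}=\gamma$.*

(iii) *There is an instance with $n=3$, $\mathcal X$ convex, $\mathcal U$ a line segment, and $\gamma<0$, in which $v_k<\gamma$ for every $k$.*

**Related work.** Saddle points for signal-to-noise ratios were studied by Verdú and Poor [18] and, for Fisher discriminants, in [11]. Problems of the form (4) are known as $k$-adaptability or min-max-min problems [3, 5, 9]. For linear objectives, about $n$ solutions suffice for exactness [5, 9]. Kurtz [13, Theorem 2] showed, for finite decision sets and costs concave in the uncertain parameter, that the dimension of the parameter plus one suffices. Applied to $\max\{f,0\}^2$, that argument gives $n(n+3)/2+1$ designs. Theorem 1(i) refines this standard count to the exact one.

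The main work is in Theorem 1(ii) and Theorem 2. The approximation bounds of [12, 13] involve quantities such as Lipschitz constants and diameters, which do not appear in (10). We prove (10) by spectral sparsification, using a variant of the barrier of Batson, Spielman, and Srivastava [2]. Moving the weights within a subspace under the control of such a barrier is an idea from [16, 14]. Sparsification with exact linear constraints is treated in [14, Theorem 1.2] and [8, Theorem 3.1]; see [19] for an unbiased random version. Combined with Theorem 1(i), the result of [14] would give $O(n/\varepsilon^2)$ designs, with an unspecified constant. Our argument gives the optimal leading constant and works down to the threshold $k=n$.

**Outline.** Section 2 interprets mixtures as deterministic schedules. Sections 3–5 treat nonconvex versions of the three applications in [10], and section 6 lists what remains open. Propositions 1 and 2 and both theorems are proved in the appendix.

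## 2. A probabilistic interpretation

Let $z_1,\dots,z_T$ be uncorrelated random vectors with common mean $a$ and covariance $B$. A *schedule* is a sequence $y=(y_1,\dots,y_T)\in\mathcal X^T$. The mean of $\sum_ty_t^Tz_t$ divided by its standard deviation is
$$f_T(y,a,B)=\frac{\sum_ty_t^Ta}{\big(\sum_ty_t^TBy_t\big)^{1/2}}.$$
If the $z_t$ are independent and Gaussian, the sum is positive with probability $\Phi(f_T(y,a,B))$, where $\Phi$ is the standard normal distribution function.

**Proposition 3.** *Suppose that $\gamma>0$. Let $k=D_n$, or let $k=\min\{r,D_n\}$ if $\mathcal X$ is a union of $r$ convex cones. For $T\ge k$,*
$$\gamma\sqrt{T-k+1}\le\sup_{y\in\mathcal X^T}\inf_{(a,B)\in\mathcal U}f_T\le\inf_{(a,B)\in\mathcal U}\sup_{y\in\mathcal X^T}f_T=\gamma\sqrt T.$$

*Proof.* The equality follows by applying (6) with equal weights and by considering constant schedules.

For the first inequality, take $\xi^\star$ from Theorem 1. Since $\sum_i\lceil p_i(T-k+1)\rceil\le T$, there are integers $T_i\ge p_i(T-k+1)$ with sum $T$. Use the design $p_ix_i/T_i$ in $T_i$ periods. The numerator of $f_T$ is then $\sum_ip_ix_i^Ta>0$, and its squared denominator is at most $\sum_ip_ix_i^TBx_i/(T-k+1)$. ∎

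In terms of the worst-case value, not knowing the model therefore costs fewer than $k$ extra observations, however large $T$ is. The same construction, applied to Theorem 1(ii), guarantees $\beta(n,k)\gamma\sqrt{T-k+1}$ for any $n\le k\le T$.

## 3. Robust sparse discriminant analysis

Consider two classes whose means $\mu_\pm$ and positive definite covariances $\Sigma_\pm$ lie jointly in a compact convex set, on which $\mu_+\ne\mu_-$. Put $a=\mu_+-\mu_-$ and $B=\Sigma_++\Sigma_-$, so that $f^2$ is the Fisher ratio. Suppose that only $s\ge1$ features can be measured at a time. Then $\mathcal X$ consists of the nonzero vectors with at most $s$ nonzero entries.

Here $\gamma>0$, although (3) may fail. There are $\binom ns$ possible feature sets. By Theorem 1, a list of $\lceil n/\varepsilon^2\rceil$ sparse discriminants is enough to contain, for every model, one with Fisher ratio at least $(1-\varepsilon)^2\gamma^2$. If repeated independent measurements are available, section 2 combines these discriminants without identifying the model.

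**Example.** Let $n=2$, $s=1$, $B=I$, and $a=(t,1-t)$ with $0\le t\le1$. Either feature can be useless, so $v_1=0$. The equal mixture of the two coordinate vectors has $f=1/2=\gamma$ for every $t$.

## 4. Robust matched filtering with a codebook

A receiver observes $T$ snapshots of a signal $a$ in noise of covariance $B$, uncorrelated over time. It records one scalar per snapshot, using a weight vector from a finite codebook and a positive gain. The cone $\mathcal X$ is a finite union of rays, and $f_T^2$ is the signal-to-noise ratio of the summed output.

If $\mathcal U$ is convex, $\gamma>0$, and $T\ge D_n$, then some fixed schedule that uses at most $D_n$ codewords guarantees a signal-to-noise ratio of $(T-D_n+1)\gamma^2$. A receiver that knew the model could guarantee only $T\gamma^2$. The size of the codebook plays no role.

**Example.** Let the codewords be the coordinate vectors, so that one sensor is read at a time. Let $a=\mathbf 1$ and $B=I+P\operatorname{diag}(q)$, where a jammer divides its power $P$ according to a probability vector $q$. Then $v_k=(1+P/k)^{-1/2}$ for $k\le n$, and $\gamma=v_n$. For large $P$, cycling through the sensors raises the worst-case signal-to-noise ratio by a factor close to $n$.

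## 5. Worst-case Sharpe ratio with nonconvex constraints

Let the admissible portfolios form any nonempty compact subset $\mathcal W$ of $\{w\mid\mathbf 1^Tw=1\}$. This allows limits on the number of holdings and minimum position sizes. Let $\mathcal X$ consist of the positive multiples of elements of $\mathcal W$, let $a$ be the mean excess return, and let $B$ be the covariance. Then $f$ is the Sharpe ratio and $\gamma$ is the worst-case market price of risk.

Suppose that $\mathcal U$ is convex, $\gamma>0$, and returns are uncorrelated over $T\ge D_n$ periods with constant moments. Proposition 3 gives a fixed rotation among at most $D_n$ admissible portfolios, with predetermined amounts invested, whose summed excess gain has Sharpe ratio at least $\gamma\sqrt{T-D_n+1}$ under every model.

## 6. Conclusions

When $\gamma>0$, the minimax theorem for (1) extends to all closed cones, at the price of a number of designs that is bounded in terms of the dimension alone. We have found this number exactly for the full value, and up to constant factors for every fraction of it.

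We have not determined the asymptotic value of $\rho(n,k)$ when $k/n$ tends to a constant greater than one, or the size of $1-\rho(n,k)$ just below $D_n$. Nor do we claim an efficient algorithm for general cones: the size of (8) grows with $r$, and the problem with a known model can already be hard.

## Appendix A. Proofs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $e_i$ for the coordinate vectors. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. We use the minimax theorem for a bilinear function on two convex sets, one of which is compact [17].

### A.1. Proof of Proposition 1

For $x\ne0$ we have $\max_{t\ge0}Q(tx,a,B)=\max\{f(x,a,B),0\}^2$. This gives (7). The right-hand side of (7) is a maximum of linear functions of $(a,B)$, so it is convex.

For $x\in\mathcal X_j\cup\{0\}$ and $\lambda\in\mathcal X_j^*$,
$$Q(x,a,B)\le2x^T(a+\lambda)-x^TBx\le(a+\lambda)^TB^{-1}(a+\lambda).\tag{11}$$
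The second inequality is an equality exactly when $x=B^{-1}(a+\lambda)$.

If $x$ maximizes $Q$ over $\mathcal X_j\cup\{0\}$, the optimality condition says that $\lambda=Bx-a$ lies in $\mathcal X_j^*$ and satisfies $\lambda^Tx=0$. Both inequalities in (11) are then equalities. Hence minimizing the objective of (8) over $\lambda_1,\dots,\lambda_r$ gives (7). ∎

### A.2. Reducing the number of designs

We need to discard designs without changing the numerator of (5), while controlling its denominator for all $B$ at once. The first lemma is a standard trace duality argument.

**Lemma 1.** *Let $q$ be a positive semidefinite quadratic form on $\mathbb R^N$, and let $V$ be a subspace of dimension at least $j\ge1$. There is $z\in V$ with $\|z\|_\infty=1$ and*
$$\sqrt{q(z)}\le\frac1j\sum_{i=1}^N\sqrt{q(e_i)}.$$

*Proof.* Write $q(z)=\|Gz\|^2$, and let $b=\min\{\|Gz\|\mid z\in V,\ \|z\|_\infty=1\}$. We may assume that $b>0$, so $G$ is injective on $V$. Let $\Pi$ be the orthogonal projection onto $GV$. Then $P=(G|_V)^{-1}\Pi G$ is a projection onto $V$, and
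$$j\le\operatorname{Tr}P\le\sum_i\|Pe_i\|_\infty\le\frac1b\sum_i\|GPe_i\|=\frac1b\sum_i\|\Pi Ge_i\|\le\frac1b\sum_i\|Ge_i\|.\qquad∎$$

**Lemma 2.** *Let $x_1,\dots,x_N\in\mathbb R^n$ lie in an affine hyperplane that misses the origin, and let $p$ be a probability vector with positive entries. For every $k\ge n$ there is a $k$-sparse probability vector $w$ such that*
$$\sum_iw_ix_i=\sum_ip_ix_i,\qquad\sum_iw_ix_ix_i^T\preceq\beta(n,k)^{-2}\sum_ip_ix_ix_i^T.$$

*Proof.* We may assume that $N>k$. Let $X=\sum_ip_ix_ix_i^T$, and set
$$y_i=(X^\dagger)^{1/2}x_i,\qquad M(w)=\sum_iw_iy_iy_i^T,$$
where $X^\dagger$ is the pseudoinverse. Then $x_i=X^{1/2}y_i$ and $M(p)\preceq I$. By the hyperplane assumption, the polytope
$$\mathcal P=\Big\{w\ge0\ \Big|\ \sum_iw_ix_i=\sum_ip_ix_i\Big\}$$
consists of probability vectors. It suffices to find a $k$-sparse $w\in\mathcal P$ with $M(w)\preceq\beta(n,k)^{-2}I$.

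A vertex of $\mathcal P$ that minimizes $\operatorname{Tr}M(w)$ is $n$-sparse and has $\operatorname{Tr}M(w)\le n$. This gives the bound $nI$. It remains to obtain the factor $(\sqrt k+\sqrt n)/(\sqrt k-\sqrt n)$ when $k>n$.

For $H\succeq0$, define
$$\phi(H)=\operatorname{Tr}(I-H)^{-1}-n\quad\text{if }H\prec I,$$
and $\phi(H)=+\infty$ otherwise. This function is convex, increasing, and lower semicontinuous. Where it is finite, its gradient is $(I-H)^{-2}$.

*Claim.* Let $j$ be an integer, let $0<\tau<j$ and $u>0$, and put
$$\delta=\frac{\tau}{j(j-\tau)},\qquad u'=(1+\delta)u.$$
If $w\in\mathcal P$ is $(n+j)$-sparse and $\phi(M(w)/u)\le\tau$, then there is an $(n+j-1)$-sparse $w'\in\mathcal P$ with $\phi(M(w')/u')\le\tau$.

To prove the claim, let $J$ be the support of $w$. Let $v$ minimize $\phi(M(v)/u')$ over the points of $\mathcal P$ supported in $J$. The minimum is at most $\tau$, so we are done unless $v$ has exactly $n+j$ nonzero entries. Assume that it does; its support is then $J$. Put
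$$H=M(v)/u',\qquad R=(I-H)^{-1},\qquad A_i=\frac{v_i}{u'}R^{1/2}y_iy_i^TR^{1/2}\quad(i\in J).$$
Then
$$\sum_i\operatorname{Tr}A_i=\phi(H)\le\tau,\qquad S:=\sum_i\operatorname{Tr}RA_i=\operatorname{Tr}R^2H>0.\tag{12}$$

The space $V=\{z\in\mathbb R^J\mid\sum_iz_iv_ix_i=0\}$ has dimension at least $j$. For $z\in V$, let $v^z$ have entries $v_i(1+z_i)$ on $J$ and zero elsewhere, and let $\Delta=\sum_iz_iA_i$. If $\|z\|_\infty\le1$, then $v^z\in\mathcal P$. Moreover,
$$I-M(v^z)/u'=R^{-1/2}(I-\Delta)R^{-1/2}.$$
So, when $\|\Delta\|<1$,
$$\phi(M(v^z)/u')=\phi(H)+\operatorname{Tr}R\Delta+\operatorname{Tr}R\Delta^2(I-\Delta)^{-1}.\tag{13}$$

Since $v$ is a minimizer, the linear term $\operatorname{Tr}R\Delta$ vanishes for every $z\in V$. Taking $z_i=w_i/v_i-1$ gives $\operatorname{Tr}R^2M(w)=\operatorname{Tr}R^2M(v)$. By convexity,
$$\tau\ge\phi(M(w)/u)\ge\phi(H)+\operatorname{Tr}R^2\big((1+\delta)M(w)/u'-H\big)=\phi(H)+\delta S.\tag{14}$$

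We use the slack $\delta S$ to remove one point. Consider the positive semidefinite form on $\mathbb R^J$ given by
$$q(z)=\frac{\operatorname{Tr}R\Delta^2}{\delta S}+\frac j{2\tau}\operatorname{Tr}\Delta^2,\qquad\Delta=\sum_iz_iA_i.$$
Each $A_i$ has rank one, so $A_i^2=(\operatorname{Tr}A_i)A_i$. The Cauchy–Schwarz inequality and (12) give
$$\Big(\sum_i\sqrt{q(e_i)}\Big)^2\le\Big(\sum_i\operatorname{Tr}A_i\Big)\sum_i\Big(\frac{\operatorname{Tr}RA_i}{\delta S}+\frac{j\operatorname{Tr}A_i}{2\tau}\Big)\le\tau\Big(\frac1\delta+\frac j2\Big)=j^2\Big(1-\frac\tau{2j}\Big).$$
By Lemma 1, there is $z\in V$ with $\|z\|_\infty=1$ and $q(z)\le1-\tau/(2j)$. Changing the sign of $z$ if necessary, we may assume that some $z_i=-1$. Since
$$\|\Delta\|\le(\operatorname{Tr}\Delta^2)^{1/2}\le\frac\tau{2j}+\frac j{2\tau}\operatorname{Tr}\Delta^2,$$
we obtain
$$\frac{\operatorname{Tr}R\Delta^2}{\delta S}+\|\Delta\|\le1.$$
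The first term is positive unless $\Delta=0$, so $\|\Delta\|<1$. The last term of (13) is at most $\operatorname{Tr}R\Delta^2/(1-\|\Delta\|)\le\delta S$. By (14), the vector $w'=v^z$ proves the claim.

Now let $\tau=\sqrt{nk}-n$, so that $0<\tau<k-n$. Start from $w=p$ and $u=1+n/\tau$, for which $\phi(M(p)/u)\le n/(u-1)=\tau$. Apply the claim for $j=N-n,N-n-1,\dots,k-n+1$. For each of these $j$,
$$1+\frac\tau{j(j-\tau)}\le1+\frac\tau{j(j-1-\tau)}=\frac{1-\tau/j}{1-\tau/(j-1)}.$$
The product telescopes. We end with a $k$-sparse $w\in\mathcal P$ such that $M(w)\prec uI$, where
$$u\le\frac{1+n/\tau}{1-\tau/(k-n)}=\frac{\sqrt k}{\sqrt k-\sqrt n}\cdot\frac{\sqrt k+\sqrt n}{\sqrt k}=\frac{\sqrt k+\sqrt n}{\sqrt k-\sqrt n}.\qquad∎$$

### A.3. Proof of Theorem 1

**The compact case.** Suppose first that $\mathcal U$ is compact. The function (7) is lower semicontinuous, so a least favorable model $(a^\star,B^\star)$ exists. The maximizers in (7) lie in a closed ball that does not depend on the model. Let $\mathcal K_0$ be the intersection of $\mathcal K$ with this ball.

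Apply the minimax theorem to $2m^Ta-\operatorname{Tr}XB$, where $(a,B)\in\mathcal U$ and $(m,X)$ ranges over the compact set $\operatorname{conv}\{(x,xx^T)\mid x\in\mathcal K_0\}$. We obtain distinct points $x_1,\dots,x_N\in\mathcal K_0$ and weights $p_i>0$ with sum one such that
$$\sum_ip_iQ(x_i,a,B)\ge\gamma^2\qquad\text{for all }(a,B)\in\mathcal U.\tag{15}$$

By (7), $Q(\cdot,a^\star,B^\star)\le\gamma^2$ on $\mathcal K$. Hence every $x_i$ maximizes this function, with value $\gamma^2$. In particular $x_i\ne0$, and optimality along the ray through $x_i$ gives
$$x_i^Ta^\star=x_i^TB^\star x_i=\gamma^2.\tag{16}$$
Because $Q$ is strictly concave in $x$, a convex subcone of $\mathcal X$ contains at most one $x_i$. Thus $N\le r$ when $\mathcal X$ is a union of $r$ convex cones. If $(a^\star,B^\star,\lambda^\star)$ solves (8) and $x_i\in\mathcal X_j$, then equality holds throughout (11), so $x_i=B^{\star-1}(a^\star+\lambda_j^\star)$.

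Write $m=\sum_ip_ix_i$ and $X=\sum_ip_ix_ix_i^T$. By (15),
$$2m^Ta\ge\gamma^2+\operatorname{Tr}XB\ge2\gamma\sqrt{\operatorname{Tr}XB}\qquad\text{for all }(a,B)\in\mathcal U.\tag{17}$$
Any mixture with these two moments therefore guarantees $\gamma$.

By (16), each $x_ix_i^T$ is orthogonal to $a^\star a^{\star T}-\gamma^2B^\star$. This matrix is nonzero because $n\ge2$. So the matrices $x_ix_i^T$ lie in a space of dimension $D_n$. Carathéodory's theorem for cones gives a $D_n$-sparse $w\ge0$ with $\sum_iw_ix_ix_i^T=X$. Multiplying by $a^\star$ and using (16) gives $\sum_iw_ix_i=m$. Taking the inner product with $a^\star$ then gives $\sum_iw_i=1$. The nonzero weights $w_i$ define $\xi^\star$.

For part (ii), note from (16) that Lemma 2 applies to $x_1,\dots,x_N$. The mixture it provides has the same positive numerator $m^Ta$, and its denominator is at most $\beta(n,k)^{-1}\sqrt{\operatorname{Tr}XB}$. Now (10) follows from (17).

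**The general case.** Fix one of the asserted pairs consisting of a number $k$ of designs and a guarantee $b>0$. The convex hull of a nonempty finite subset of $\mathcal U$ is compact and has min-max value at least $\gamma$. So some mixture of at most $k$ designs guarantees $b$ on that subset.

Put $\alpha_i=\sqrt{p_i}$ and $y_i=\sqrt{p_i}\,x_i$, pad with zeros, and rescale the $y_i$ by a common factor. This gives a point of the compact set
$$Z=\Big\{(\alpha,y)\in\mathbb R^k_+\times\mathcal K^k\ \Big|\ \sum_i\alpha_i^2=\sum_i\|y_i\|^2=1\Big\}$$
that satisfies
$$\sum_i\alpha_iy_i^Ta\ge b\Big(\sum_iy_i^TBy_i\Big)^{1/2}\tag{18}$$
on the finite subset. For each model, (18) defines a closed subset of $Z$. By the finite intersection property, one point of $Z$ satisfies (18) on all of $\mathcal U$.

For this point, the set $J=\{i\mid\alpha_iy_i\ne0\}$ is nonempty. Let $\sigma=\sum_{i\in J}\alpha_i^2\le1$. The mixture with weights $\alpha_i^2/\sigma$ and designs $y_i/\alpha_i$, $i\in J$, guarantees $b/\sqrt\sigma\ge b$.

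Finally, at a least favorable model, (6) gives $f(\xi,a^\star,B^\star)\le\gamma$ for every mixture $\xi$. Together with the guarantee for $\xi^\star$, this proves (9). ∎

### A.4. Proof of Theorem 2

Let $d=n-1$, and identify $\mathbb R^n$ with $\mathbb R\times\mathbb R^d$. In each construction, $\mathcal X$ is the union of the rays through finitely many given vectors.

**Part (i).** Use the vectors $x_i^\pm=(1,\pm e_i)$, $i=1,\dots,d$. For $0<\varepsilon<1/d$, let $\mathcal U=\mathcal A\times\mathcal B$. Here $\mathcal A$ is the convex hull of the points
$$(\varepsilon,e_i/\varepsilon),\quad i=1,\dots,d,\qquad\text{and}\qquad(1+\varepsilon,-b),\quad b\in\{0,1\}^d,$$
and $\mathcal B$ consists of the matrices $\varepsilon I+\operatorname{diag}(0,q)$ with $q$ a probability vector. Condition (3) holds with $\bar x=x_1^+$.

The mixture with weights $p_i^\pm=1/(2d)\pm\varepsilon/2$ has mean $(1,\varepsilon\mathbf 1)$. By (6),
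$$\gamma\ge\frac{1-d\varepsilon}{\sqrt{2\varepsilon+1/d}},$$
and the right-hand side tends to $\sqrt d$ as $\varepsilon\to0$.

Consider a list of $k$ designs. If it omits some $x_i^+$, then $a=(\varepsilon,e_i/\varepsilon)$ makes $f\le\sqrt\varepsilon$ for every listed design.

Otherwise, the set $J$ of indices $i$ for which $x_i^-$ is listed has at most $k-d$ elements. Take $a=(1+\varepsilon,-b)$, with $b$ the indicator of the complement of $J$. Take $q$ uniform on $J$, or arbitrary if $J$ is empty. A listed design then has $f\le\sqrt\varepsilon$ if its index is outside $J$, and $f\le(1+\varepsilon)\sqrt{|J|}$ otherwise. Therefore
$$v_k\le\max\big\{\sqrt\varepsilon,\ (1+\varepsilon)\sqrt{\max\{k-d,0\}}\big\}.$$
Letting $\varepsilon\to0$ proves both assertions.

**Part (ii).** Let $\Gamma=\{(1,z)\mid\|z\|=1\}$. If $c_0+2b^Tz+z^TCz$ vanishes on the unit sphere, with $C$ symmetric, then $b=0$ and $C=-c_0I$. Hence the matrices $xx^T$, $x\in\Gamma$, span a space of dimension $D_n$.

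Use vectors $x_1,\dots,x_{D_n}\in\Gamma$ for which these matrices are linearly independent. There are symmetric matrices $E_j$ with $x_i^TE_jx_i=1-D_n\delta_{ij}$. Fix $a=(1,0)$, and let $B$ range over the convex hull of the matrices $I+\varepsilon E_j$, where $\varepsilon>0$ is small enough to make them positive definite. Then (3) holds.

For each such $B$, the average of the numbers $x_i^TBx_i$ is $2$, so $\gamma\ge1/\sqrt2$. A list that omits $x_j$ has value $1/\sqrt{2+\varepsilon}$ at $B=I+\varepsilon E_j$. Thus $v_k<\gamma$ for $k<D_n$.

**A reduction for parts (iii) and (iv).** Given nonzero $g_1,\dots,g_N\in\mathbb R^d$, write $M(w)=\sum_iw_ig_ig_i^T$. Let $\Lambda_k$ be the minimum of $\lambda_{\max}(M(w))$ over $k$-sparse probability vectors. We claim that
$$\rho(n,k)^2\le\Lambda_N/\Lambda_k.\tag{19}$$

Use the vectors $x_i=(1,g_i)$, fix $a=(1,0)$, and let $B=\varepsilon I+\operatorname{diag}(0,Y)$, where $Y\succeq0$ and $\operatorname{Tr}Y=1$. Then (3) holds, and
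$$f(x_i,a,B)^{-2}=g_i^TYg_i+\varepsilon\|x_i\|^2.$$
For any nonempty index set $J$, the minimax theorem shows that $\max_Y\min_{i\in J}g_i^TYg_i$ equals the minimum of $\lambda_{\max}(M(w))$ over probability vectors supported in $J$. So $v_k^{-2}\to\Lambda_k$ and $\gamma^{-2}\to\Lambda_N$ as $\varepsilon\to0$. This proves (19).

**Part (iii).** By taking $c$ small, we may assume that $d\ge2$. Let $h$ be the largest power of two with $2h\le d$, so that $h>d/4$. Let $H$ be an $h\times h$ Hadamard matrix. Use the $N=h^2$ vectors
$$g_{ij}=\sqrt h\,(e_i,H_{ij}e_j)\in\mathbb R^{2h}\subseteq\mathbb R^d.$$
As a matrix on $\mathbb R^{2h}$, $M(w)$ has off-diagonal block $(hw_{ij}H_{ij})$. Its two diagonal blocks are diagonal matrices, whose entries are $h$ times the row sums and the column sums of $w$. Uniform weights give $\Lambda_N\le1+h^{-1/2}$.

Let $w$ be a $k$-sparse probability vector, and write $\lambda_{\max}(M(w))=1+\tau$. The matrix $E=(1+\tau)I-M(w)$ is positive semidefinite, and each of its diagonal blocks has trace $\tau h$. In particular, $\tau\ge0$.

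Delete each row and column of $w$ whose associated diagonal entry of $E$ exceeds $4\tau$. At most $h/4$ rows and $h/4$ columns are deleted, and each has weight less than $1/h$. The remaining submatrix $A$ of $(hw_{ij}H_{ij})$ therefore has $\sum|A_{ij}|\ge h/2$. Since $E\succeq0$, it also has $\|A\|\le4\tau$. Hence
$$h/2\le\sqrt k\,\|A\|_F\le4\tau\sqrt{kh}.$$

This shows that $\Lambda_k\ge1+2t$, where $t=\frac1{16}\sqrt{h/k}$. If $n\le k\le h^2/256$, then $h^{-1/2}\le t\le1/16$. By (19),
$$\rho(n,k)^2\le\frac{1+t}{1+2t}\le1-\frac t2.$$
Since $h\ge n/8$, part (iii) follows.

**Part (iv).** Theorem 1 gives $\rho(n,k)\ge1-\sqrt{n/k}$. For the reverse bound, we apply (19) to independent standard Gaussian vectors $g_i\in\mathbb R^d$. We use four known facts.

- **(G1)** A $\sigma$-Lipschitz function $h$ of a standard Gaussian vector has variance at most $\sigma^2$, and $h\ge\mathbf Eh-\sigma\sqrt{2t}$ with probability at least $1-e^{-t}$ [4].
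- **(G2)** For $c_i\ge0$ and independent standard normal $\zeta_i$, we have $\sum_ic_i\zeta_i^2\ge\sum_ic_i-2\|c\|\sqrt t$ with probability at least $1-e^{-t}$ [15, Lemma 1].
- **(G3)** If $d\to\infty$ and $s/d\to\infty$, the empirical spectral distribution of $\sqrt{s/d}\,\big(s^{-1}\sum_{i\le s}g_ig_i^T-I\big)$ converges in probability to the semicircle law on $[-2,2]$ [1].
- **(G4)** With probability at least $1-e^{-d/2}$, we have $\lambda_{\max}\big(N^{-1}\sum_{i\le N}g_ig_i^T\big)\le(1+2\sqrt{d/N})^2$ [6, Theorem II.13].

Fix $0<\varepsilon<1/2$ and a positive integer $\kappa$. Let $N=\kappa k$, $L=\log d$, and $\eta=\sqrt{d/k}$. The hypotheses say that $\eta\to0$ and $L^3/d=o(\eta^2)$. Below, $d$ is large, so that $N\le d^2$. Implied constants may depend on $\varepsilon$ and $\kappa$, but not on the weights.

Let $\mathcal N$ be the set of $k$-sparse $w\in\mathbb R^N_+$ with $\|w\|_1\le1$ and entries in $d^{-4}\mathbb Z$. At most $(N(d^4+1))^s\le e^{7sL}$ of its elements are $s$-sparse. Let $F_l(w)$ be the average of the $l$ largest eigenvalues of $M(w)$, and put
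$$G_l(w)=F_l(w)-\|w\|_1.$$
We write $w_J$ for the vector obtained by setting the entries of $w$ outside $J$ to zero.

By (G3), there are constants $0<\theta<1$ and $C\ge1$ with the following property. If $l_0=\lceil\theta d\rceil$, $d\ge C$, $s\ge Cd$, and $u$ is uniform on $s$ indices, then
$$F_{l_0}(u)\ge1+(2-\varepsilon)\sqrt{d/s}\quad\text{with probability at least }1/2.\tag{20}$$
Indeed, take $\theta$ to be half the semicircle measure of $(2-\varepsilon,2]$. If no $C$ worked, the counterexamples would form a sequence contradicting (G3).

*Step 1: uniform estimates.* We show that the following hold simultaneously with probability tending to one.

(a) If $Cd\le s\le k$, and $w\in\mathcal N$ is $s$-sparse with $\|w\|_\infty\le2L^2\|w\|_1/s$, then
$$G_{l_0}(w)\ge(2-2\varepsilon)\|w\|_1\sqrt{d/s}.$$

(b) For every $w\in\mathcal N$, every subset $J$ of its support, and every $1\le l\le d$,
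$$G_1(w)\ge G_l(w_J)-6\|w\|\sqrt{kL/l}.$$

(c) We have $\|g_i\|^2\ge d/2$ for all $i$, and $\Lambda_N\le(1+2\eta/\sqrt\kappa)^2$.

For (a), fix $s$ and $w\ne0$, and put $v=w/\|w\|_1$. Let $u$ be uniform on a set of $s$ indices containing the support of $v$. Define
$$h_v=F_{l_0}(v)^{1/2}=\max_P\Big(\frac1{l_0}\sum_iv_i\|Pg_i\|^2\Big)^{1/2},$$
where $P$ ranges over orthogonal projections of rank $l_0$, and define $h_u$ likewise. Both are $\sigma$-Lipschitz functions of $(g_i)$, with $\sigma^2=2L^2/(sl_0)$.

The function $\mathbf EF_{l_0}$ is convex and symmetric in the weights, so $\mathbf Eh_v^2\ge\mathbf Eh_u^2$. The variance bound in (G1) then gives $\mathbf Eh_v\ge\mathbf Eh_u-\sigma$. By (20) and Chebyshev's inequality, $\mathbf Eh_u\ge b-2\sigma$, where $b^2=1+(2-\varepsilon)\sqrt{d/s}$. So, with probability at least $1-e^{-8sL}$,
$$h_v\ge b-\sigma(3+4\sqrt{sL})=b-O(\sqrt{L^3/d})=b-o(\eta).$$
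Since $1\le b\le2$ and $\eta\le\sqrt{d/s}$, this implies the inequality in (a). The total failure probability is at most $\sum_{s\ge Cd}e^{7sL}e^{-8sL}=o(1)$.

For (b), condition on $(g_i)_{i\in J}$, and let $P$ project onto the span of $l$ leading eigenvectors of $M(w_J)$. Then
$$F_1(w)\ge\frac1l\operatorname{Tr}PM(w)=F_l(w_J)+\frac1l\sum_{i\notin J}w_i\|Pg_i\|^2.$$
The last term has the form in (G2), with $\sum c_i=\sum_{i\notin J}w_i$ and $\|c\|\le\|w\|/\sqrt l$. Take $t=9kL$, and use a union bound over the at most $e^{7kL}2^kd$ triples $(w,J,l)$.

Statement (c) follows from (G2) with $t=d/16$ and from (G4).

Fix vectors $g_i$ that satisfy (a)–(c). Take any $k$-sparse probability vector, and round its entries down to obtain $w\in\mathcal N$. This does not increase the largest eigenvalue, and $\|w\|_1\ge1-d^{-2}=1-o(\eta)$. We will show that
$$G_1(w)\ge(2-2\varepsilon-o(1))\eta.\tag{21}$$
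We may assume that $G_1(w)\le2\eta$.

*Step 2: the weights are spread out.* The nonzero entries of $w$ fall into $O(L)$ dyadic classes. So there is a class $J$, consisting of $s$ entries in an interval $[\omega,2\omega)$, such that $\|w\|^2=O(Ls\omega^2)$.

Suppose that $s\ge Cd$. Then (a) gives $G_{l_0}(w_J)\ge\omega\sqrt{sd}$. The error term in (b), with $l=l_0$, is
$$O(\omega L\sqrt{sk/d})=o(\omega\sqrt{sd}),$$
because $L\sqrt k=o(d)$. Hence $\omega\sqrt{sd}=O(\eta)$, that is, $s\omega^2=O(1/k)$.

Suppose instead that $s<Cd$. Choose $J'\subseteq J$ of size $l=\min\{s,\lfloor d/4\rfloor\}$, so that $s=O(l)$. The matrix $M(w_{J'})$ has rank at most $l$, so (c) gives
$$G_l(w_{J'})\ge\|w_{J'}\|_1\Big(\frac d{2l}-1\Big)\ge\frac{\omega d}4.$$
The error term in (b) is $O(\omega L\sqrt k)=o(\omega d)$. Hence $\omega d=O(\eta)$, and again $s\omega^2=O(1/k)$.

In both cases, $\|w\|^2=O(L/k)$.

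*Step 3: conclusion.* Now let $J=\{i\mid0<w_i\le L^2/k\}$. The entries outside $J$ have total weight at most $k\|w\|^2/L^2=O(1/L)$. Thus $\|w_J\|_1=1-o(1)$, and (a) applies to $w_J$ with $s=k$. It gives $G_{l_0}(w_J)\ge(2-2\varepsilon-o(1))\eta$. The error term in (b) is $O(L/\sqrt d)=o(\eta)$. This proves (21).

Therefore $\Lambda_k\ge1+(2-2\varepsilon-o(1))\eta$. By (c) and (19),
$$\rho(n,k)\le1-\big(1-\varepsilon-2/\sqrt\kappa-o(1)\big)\eta.$$
Since $\varepsilon$ and $\kappa$ are arbitrary and $\eta\sim\sqrt{n/k}$, part (iv) follows. ∎

### A.5. Proof of Proposition 2

**Part (i).** By the theorem of Bunt and Motzkin, a closed subset of $\mathbb R^n$ to which every point has a unique nearest point is convex [7, Chapter 12]. So some $a_0$ has two distinct nearest points $x_1,x_2\in\mathcal K$. These maximize $Q(\cdot,a_0,I)$ over $\mathcal K$. Write the maximum as $b^2$, with $b\ge0$. Optimality along rays gives $x_i^Ta_0=\|x_i\|^2=b^2$, and $b>0$ because the points are distinct. The midpoint $m=(x_1+x_2)/2$ is strictly nearer to $a_0$, so $m\notin\mathcal K$.

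Let
$$\mathcal U=\{a_0+h\mid h^Tm=0,\ \|h\|\le b/2\}\times\{I\}.$$
Condition (3) holds with $\bar x=x_1$. Every model has $\max_ix_i^Ta\ge m^Ta=b^2$, and $\sup_xf(x,a_0,I)=b$. Hence $\gamma=b$.

If $v_1=\gamma$, some unit vector $x\in\mathcal X$ satisfies $x^T(a_0+h)\ge b\ge x^Ta_0$ for all admissible $h$. Then $x$ is a multiple of $m$, and the multiple is positive because $x^Ta_0=b>0$. This contradicts $m\notin\mathcal K$.

**Part (ii).** Let $\mathcal C$ be the convex hull of the unit vectors of $\mathcal X$, which is compact. Since $\gamma=0$, every model has $\max_{m\in\mathcal C}m^Ta\ge0$. The minimax theorem gives one $m\in\mathcal C$ with $m^Ta\ge0$ for all models. Write $m$ as a convex combination of $n+1$ designs. For each model, at least one of them has $f\ge0$. Hence $v_{n+1}=0$.

**Part (iii).** Let $\mathcal K=\{x\in\mathbb R^3\mid x_1\ge(x_2^2+x_3^2)^{1/2}\}$, and let $\mathcal U$ consist of the models
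$$a_t=-(2+t)e_1,\qquad B_t=\begin{bmatrix}2+4t&t&0\\t&1&0\\0&0&2\end{bmatrix}\succ0,\qquad0\le t\le1.$$
Expanding shows that
$$(x^Ta_t)^2-x^TB_tx=(x_2-tx_1)^2+2(x_1^2-x_2^2-x_3^2).$$
On $\mathcal X$ we have $x^Ta_t<0$, so $f(x,a_t,B_t)\le-1$. Equality holds exactly on the ray through $(1,t,\sqrt{1-t^2})$ and the ray through $(1,t,-\sqrt{1-t^2})$. Thus $\gamma=-1$.

Any finite list misses both rays for some $t$. Since the supremum in (4) is attained, $v_k<-1$ for every $k$. ∎

## References

[1] Z. D. Bai and Y. Q. Yin, *Convergence to the semicircle law*, Ann. Probab., 16 (1988), pp. 863–875.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] D. Bertsimas and C. Caramanis, *Finite adaptability in multistage linear optimization*, IEEE Trans. Automat. Control, 55 (2010), pp. 2751–2766.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

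[5] C. Buchheim and J. Kurtz, *Min-max-min robust combinatorial optimization*, Math. Program., 163 (2017), pp. 1–23.

[6] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[7] F. Deutsch, *Best Approximation in Inner Product Spaces*, Springer, New York, 2001.

[8] O. Friedland, *Variational sparsification, functional Helly theorems, and distance to the cube*, arXiv:2610.36917, 2026.

[9] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, *K-adaptability in two-stage robust binary programming*, Oper. Res., 63 (2015), pp. 877–891.

[10] S.-J. Kim and S. Boyd, *A minimax theorem with applications to machine learning, signal processing, and finance*, SIAM J. Optim., 19 (2008), pp. 1344–1367.

[11] S.-J. Kim, A. Magnani, and S. Boyd, *Robust Fisher discriminant analysis*, in Adv. Neural Inform. Process. Syst., MIT Press, Cambridge, MA, 2006.

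[12] J. Kurtz, *Approximation guarantees for min-max-min robust optimization and K-adaptability under objective uncertainty*, arXiv:2106.03107, 2021.

[13] J. Kurtz, *Bounding the optimal number of policies for robust K-adaptability*, arXiv:2409.12630, 2024.

[14] L. C. Lau, R. Wang, and H. Zhou, *Spectral sparsification by deterministic discrepancy walk*, arXiv:2408.06146, 2024.

[15] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 28 (2000), pp. 1302–1338.

[16] V. Reis and T. Rothvoss, *Linear size sparsifier and the geometry of the operator norm ball*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2020.

[17] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[18] S. Verdú and H. V. Poor, *On minimax robustness: A general approach and applications*, IEEE Trans. Inform. Theory, 30 (1984), pp. 328–340.

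[19] Z. Wang and M. Li, *Protected unbiased sparsification: A sharp Loewner curve*, arXiv:2611.15247, 2026.
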